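# Non-Euclidean Broximal Point Method: The Critical Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Broximal Point Method (BPM) repeatedly minimizes a convex function over a ball of radius $t$ around the current iterate. Started within distance $D$ of a solution, Euclidean BPM stops after at most $\lceil D^2/t^2\rceil$ steps. In other norms a step can move away from the solution. We determine how large the radius must be for a dimension-free guarantee to survive. For the $\ell_p$ and Schatten-$p$ norms, $1<p\le\infty$, we compute the exact worst-case distance to the solution after any sequence of radii. This reveals a critical radius $\rho_pD$. In $\ell_p^d$ with $2<p<\infty$, the worst-case number of steps is bounded above the critical radius, is $\Theta(d)$ at it, and is $\exp\exp\exp\Theta(d)$ below it. The same threshold decides whether function values converge at a dimension-free linear rate.

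## 1 Introduction

Optimizers such as Muon [10] and Scion [14] rest on two design choices, a norm and a radius. The Broximal Point Method [7] isolates these choices from all modeling error, because it minimizes the objective itself over the ball.

Gruntkowska and Richtárik [8] extended the analysis of BPM from Euclidean to arbitrary norms. The inequalities for function values and gradients carry over, but the distance inequality behind finite termination does not. Their Figure 1 shows an $\ell_\infty$ step that moves away from the solution, and they note that a sufficiently large radius prevents this. The only radius they certify is the full initial distance $D$, which solves the problem at once. So we ask:

> *How large does the ball have to be?*

The answer is a sharp threshold. In $\ell_4^d$, for example, radius $0.9D$ solves every convex problem in at most seven steps, in every dimension. With radius $0.899D$, the worst-case number of steps is triply exponential in $d$. Euclidean BPM needs at most two steps with either radius. For the spectral norm, the threshold is $D$ itself.

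### 1.1 Outline

Section 2 gives the setup, Section 3 states the results, and Section 4 discusses related work. The proofs are in the appendix.

## 2 Conceptual Foundations

Let $(\mathcal S,\|\cdot\|)$ be a finite-dimensional real normed space with dual norm $\|\cdot\|_\star$. Let $f:\mathcal S\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with minimum $f_\star$ attained on $\mathcal X_\star\ne\emptyset$. Given $x_0\in\operatorname{dom}f$ with $\operatorname{dist}(x_0,\mathcal X_\star)\le D$ and radii $t_k>0$, a *run* of BPM is a sequence satisfying

$$x_{k+1}\in\arg\min\{f(z):\|z-x_k\|\le t_k\}.$$

Suppose that $x_{k+1}\notin\mathcal X_\star$, and let $x_\star\in\mathcal X_\star$. In any norm, all minimizers over the ball lie on its boundary, and

$$f(x_{k+1})-f_\star\le\Big(1-\frac{t_k}{\|x_k-x_\star\|}\Big)(f(x_k)-f_\star).\tag{1}$$

Both facts are in [8], where (1) is adapted from [2]. In the Euclidean norm one also has [7]

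$$\|x_{k+1}-x_\star\|_2^2\le\|x_k-x_\star\|_2^2-t_k^2.\tag{2}$$

Inequality (2) gives finite termination. It also bounds the denominator in (1), which makes (1) a uniform linear rate.

From now on $1<p\le\infty$ and $p\ne2$. A *$p$-space* is either $\ell_p^d$ or a space of real matrices with the Schatten-$p$ norm, of any size. For matrices, $p=\infty$ is the spectral norm.

## 3 The Critical Radius

### 3.1 The Missing Distance Inequality

For $p<\infty$ and $R\ge1$, define

$$F(R):=\sup\{\mathbb E|Y|^p:\ \mathbb EY=0,\ \mathbb E|1+Y|^p\le R\},$$

where $Y$ ranges over random variables with finitely many values. Two values suffice, by Lemma 2 below. Set $\varphi(r,t):=0$ for $r\le t$. For $r>t$, set

$$\varphi(r,t):=t\,F(r^p/t^p)^{1/p}\quad(p<\infty),\qquad \varphi(r,t):=r+t\quad(p=\infty).$$

**Theorem 1 (Exact distance recursion).** *Fix $D>0$ and positive radii $t_k$. Let $r_0=D$ and $r_{k+1}=\varphi(r_k,t_k)$. For every $K\ge1$,*

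$$\sup\operatorname{dist}(x_K,\mathcal X_\star)=r_K,$$

*where the supremum is over all runs in all $p$-spaces. Its value is the same for vectors alone and for matrices alone.*

Thus a schedule solves every problem in $K$ steps if and only if $r_K=0$. For $p=2$ the definition gives $F(R)=R-1$, which is (2). The main point is that the worst single step can be repeated indefinitely on one convex function, even though each step confines all later iterates to a half-space.

### 3.2 Three Regimes

For $p<\infty$, the function $F$ has a unique fixed point $R_p>1$. Define

$$\rho_p:=R_p^{-1/p},\qquad\rho_\infty:=1.$$

Let $N_p(d,\tau)$ be the largest possible index of the first optimal iterate, over all runs in $\ell_p^d$ with constant radius $t=\tau D$.

**Theorem 2 (Main theorem).** *Let $0<\tau<1$.*

1. ***Above the critical radius.*** *If $\tau>\rho_p$, then $\sup_dN_p(d,\tau)<\infty$. As $\tau\downarrow\rho_p$, this supremum is $\Theta_p\big(\log\frac1{\tau-\rho_p}\big)$.*
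2. ***At the critical radius.*** *If $2<p<\infty$, then $d\le N_p(d,\rho_p)\le C_pd$. If $1<p<2$, then $N_p(d,\rho_p)$ is unbounded in $d$ and at most $(1+2/\rho_p)^d$.*
3. ***Below the critical radius.*** *If $\tau<\rho_p$, there are $c,C>0$ such that, for all large $d$,*
$$\exp\exp\exp(cd)\le N_p(d,\tau)\le\exp\exp\exp(Cd).$$

Part 1 and all the lower bounds also hold for $d\times d$ matrices. The upper bound in part 3 holds for every norm on a $d$-dimensional space. So, immediately below $\rho_p$, the $\ell_p$ norm is as slow on this scale as any norm can be.

The lower bounds do not depend on tie-breaking. The hard objectives are Lipschitz, have a unique minimizer, and determine the constructed iterates uniquely.

### 3.3 Why the Radius Matters: Rates and Schedules

The threshold also governs approximate minimization.

**Theorem 3 (Function values).** *Let $t_k\equiv\tau D$ with $0<\tau<1$, and write $\Delta_k=f(x_k)-f_\star$.*

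1. *If $\tau\ge\rho_p$, every run in a $p$-space satisfies $\Delta_K\le(1-\tau)^K\Delta_0$.*
2. *If $\tau<\rho_p$, there is $\kappa=\kappa(p,\tau)$ such that, for every $K\ge1$, some run in some $\ell_p^d$ satisfies $\Delta_K\ge(K+1)^{-\kappa}\Delta_0>0$.*

The linear convergence established in [8] is therefore uniform in the dimension exactly when $\tau\ge\rho_p$.

When $D$ is unknown, it is natural to let the radii grow. For $p<\infty$, let $\Lambda_p$ be the norm of $X\mapsto X-\mathbb EX$ on $L_p[0,1]$. Franchetti [6] showed that

$$\Lambda_p=\max_{0<s<1}\big(s^{p-1}+(1-s)^{p-1}\big)^{\frac1p}\big(s^{\frac1{p-1}}+(1-s)^{\frac1{p-1}}\big)^{1-\frac1p}.$$

Put $\Lambda_\infty=2$.

**Corollary 4 (Growing radii).** *The schedule $t_k=t_0\gamma^k$ has a dimension-free termination bound in $p$-spaces for every $D$ if and only if $\gamma>\Lambda_p$.*

In the spectral norm, doubling the radius at each step is not enough, while any larger factor is.

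## 4 Related Work

**Ball oracles.** The Euclidean iteration appears in [2] and is developed in [7]. Richtárik and Li [16] sharpen its analysis. They prove an $O_d(1+D/t)$ termination bound and find a threshold for geometrically decaying radii, both in the Euclidean norm. For the linearized method, Richtárik and Qian [17] exhibit single steps that increase the distance in $\ell_\infty$ and $\ell_{3/2}$, and prove sublinear rates without distance decrease. These examples and the one in [8] are the closest precedents for Theorem 1.

**Lengths of descent paths.** Euclidean steepest descent paths have length bounded in terms of their diameter [5, 11], and this bounds greedy projection onto nested convex sets [1]. Our averaging over directions in Appendix C.4 descends from the mean-width argument used there. Bounded self-contracted curves have finite length in every finite-dimensional norm [19], but non-Euclidean BPM runs need not be self-contracted. Related failures of contraction are studied in [12, 13].

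**Sharp moment inequalities.** Reduction to two-point laws is a standard route to constants such as $\Lambda_p$ [15, 18]. We use it for the whole curve $F$, whose fixed point gives $\rho_p$. The passage from vectors to matrices relies on Heinävaara's embedding theorem [9].

**Worst-case constructions.** We design the iterates first and interpolate a function afterwards, as in performance estimation [20]. Repeating a planar example through Kronecker products is a form of the tensor power trick.

## 5 Conclusion

In $\ell_p$ and Schatten geometries, the Euclidean distance inequality has an exact scalar replacement. Its unstable fixed point marks where dimension-free termination and dimension-free linear convergence both end. We have not determined the order of growth at the critical radius for $1<p<2$ or for matrices, nor the best exponent in Theorem 3.

## References

[1] C. Argue, S. Bubeck, M. Cohen, A. Gupta, Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. arXiv:1806.08865.

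[2] Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[3] J. Clarkson. Uniformly convex spaces. Trans. AMS, 1936.

[4] F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. arXiv:1211.3227.

[6] C. Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. Boll. Un. Mat. Ital. B, 1990.

[7] K. Gruntkowska, H. Li, A. Rane, P. Richtárik. The ball-proximal (="broximal") point method. 2025.

[8] K. Gruntkowska, P. Richtárik. Non-Euclidean broximal point method: a blueprint for geometry-aware optimization. arXiv:2510.00823.

[9] O. Heinävaara. Tracial joint spectral measures. arXiv:2310.03227.

[10] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.

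[11] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata, 1991.

[12] S. Ohta. How does the contraction property fail for convex functions on normed spaces? arXiv:2311.15152.

[13] S. Ohta, K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. Arch. Ration. Mech. Anal., 2012.

[14] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

[15] I. Pinelis. Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities. arXiv:1111.2622.

[16] P. Richtárik, H. Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147.

[17] P. Richtárik, X. Qian. Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645.

[18] E. Shargorodsky, T. Sharia. Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925.

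[19] E. Stepanov, Y. Teplitskaya. Self-contracted curves have finite length. arXiv:1707.04922.

[20] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

# APPENDIX

## A Useful Facts and Lemmas

For $p<\infty$, write $Jv=|v|^{p-1}\operatorname{sign}v$, applied coordinatewise.

**Fact 1** ([9, Corollary 1.5]). *For $p<\infty$, the real span of two matrices with the Schatten-$p$ norm is linearly isometric to a subspace of some $L_p(\mu)$.*

**Fact 2** ([4]). *Every $d$-dimensional normed space has a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$.*

**Definition.** Consider points $x_0,\dots,x_K$ with steps $v_k=x_{k+1}-x_k$, and functionals $u_0,\dots,u_{K-1}$. The *margins* of step $k$ are the numbers

$$\langle u_k,y-x_{k+1}\rangle,\qquad y\in\{x_{k+2},\dots,x_K,0\}.$$

These data form a *chain* with radii $t_k=\|v_k\|$ if $\langle u_k,v_k\rangle=\|u_k\|_\star t_k>0$ and all margins are nonnegative. The chain is *strict* if all margins are positive. In $\ell_p^d$ with $p<\infty$, we take $u_k=Jv_k$ unless stated otherwise.

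**Lemma 1.** *(i) If a run has $x_K\notin\mathcal X_\star$, then $(x_k-x_\star)_{k\le K}$ is a chain with the same radii, for every $x_\star\in\mathcal X_\star$.*

*(ii) Every strict chain is the unique run, with its radii and starting point, of a Lipschitz convex function with $\mathcal X_\star=\{0\}$.*

*Proof.* (i) The open ball of radius $t_k$ around $x_k$ misses the convex set $\{f\le f(x_{k+1})\}$, which contains $x_\star$ and all later iterates. Let $u_k$ separate the two sets. The point $x_{k+1}$ lies in both closures, so it lies on the separating hyperplane.

(ii) Normalize $\|u_k\|_\star=1$. Put $x_{K+1}=0$, $f_{K+1}=0$ and $f_K=1$. For $k=K-1,\dots,0$, define

$$h_k(x)=f_{k+1}-\sigma_k\langle u_k,x-x_{k+1}\rangle,$$

with $\sigma_k>0$ so large that $h_k(x_j)<0$ for all $j>k+1$. Then choose $f_k>\max_{j\ge k}h_j(x_k)$. This gives $f_k>0$, and $h_k(x_j)<f_j$ for all $j\ne k+1$. For $M>\max_k\sigma_k$, set

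$$f(x)=\min_\mu\Big\{\sum_j\mu_jf_j+M\Big\|x-\sum_j\mu_jx_j\Big\|\Big\},$$

where $\mu$ ranges over probability vectors. This function is convex, Lipschitz and nonnegative, and it vanishes only at $0$. Moreover $f\ge h_k$, with equality exactly at $x_{k+1}$. Since $h_k\ge f_{k+1}$ on the ball around $x_k$, the unique minimizer of $f$ there is $x_{k+1}$. ∎

Strict chains in $\ell_p^d$ are also strict chains of diagonal matrices. This transfers the lower bounds of Theorems 1 and 2 to Schatten norms.

**Lemma 2.** *Let $p<\infty$.*

*(i) $F$ is continuous and concave, $F(1)=0$, and $F(R)-R$ increases strictly to $+\infty$.*

*(ii) Let $A$ be a supergradient of $F$ at $R>1$, and let $B=AR-F(R)$. Then $A>1$, and there are $\lambda,a,b>0$ such that*

$$q(s):=A|1+s|^p-|s|^p-B-\lambda s\ge0\qquad(s\in\mathbb R),$$

*with equality exactly at $a$ and $-b$. The centered variable $Y$ with these two values has $\mathbb E|1+Y|^p=R$ and $\mathbb E|Y|^p=F(R)$.*

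*(iii) If $p>2$, then $b>1$ and $q''>0$ at both zeros.*

*Proof.* (i) The triangle inequality shows that $F$ is finite, and mixing laws shows that it is concave. For feasible $Y$, the functions $1$ and $1+Y$ have norm at most $R^{1/p}$, while their midpoint has norm at least $1$. Uniform convexity of $L_p$ [3] gives $F(1+)=F(1)=0$.

Let $Z$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb EZ=0$ and $\mathbb EJZ=(2^{p-1}-2)/3\ne0$. Replacing $Z$ by $-Z$ if necessary, assume $\mathbb EJZ<0$. As $s\to\infty$,

$$\mathbb E|sZ|^p-\mathbb E|1+sZ|^p\sim ps^{p-1}|\mathbb EJZ|\to\infty.$$

So the concave function $F(R)-R$ is unbounded above, and all its supergradients are positive. This also proves $A>1$.

(ii) Put $h(s)=A|1+s|^p-|s|^p$. The supergradient inequality gives $\mathbb Eh(Y)\ge B$ for every centered $Y$. A maximizing sequence $Y_n$ for $F(R)$ therefore has $\mathbb Eh(Y_n)\to B$ and $\mathbb E|1+Y_n|^p\to R$. Hence the convex envelope of $h$ equals $B$ at $0$. Let $\lambda$ be a subgradient of the envelope there. Then $q\ge0$ and $\mathbb Eq(Y_n)\to0$.

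Let $\kappa=A^{-1/|p-2|}<1$. The second derivative $q''$ is negative where $|1+s|<\kappa|s|$ if $p>2$, and where $|s|<\kappa|1+s|$ if $p<2$. In both cases this is a bounded interval, and $q'$ increases strictly on either side of it. Thus $q$ has at most one zero on each side of the closed interval, and none in it.

Since $q$ grows like $|s|^p$, a subsequence of $Y_n$ converges in law, together with its moments up to order $p$. The limit $Y$ is centered and supported on the zeros of $q$. It is nonzero because $\mathbb E|1+Y|^p=R>1$, so it has two values $-b<0<a$. Finally, $\lambda=h'(a)>0$.

(iii) For $p>2$ the interval above contains $-1$, and $q''>0$ outside its closure. ∎

Homogenizing $q\ge0$ gives, for all real $x,y$,

$$Q(x,y):=A|x|^p-|y|^p-B|x-y|^p-\lambda J(x-y)\,y\ge0.\tag{3}$$

Next let $r>t$ and $R=(r/t)^p$. With $\pi=\mathbb P(Y=a)$, the planar vectors $w=t(\pi^{1/p},(1-\pi)^{1/p})$ and $y=(aw_1,-bw_2)$ satisfy

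$$\|w\|=t,\qquad\|w+y\|=r,\qquad\|y\|=\varphi(r,t),\qquad\langle Jw,y\rangle=0.\tag{4}$$

**Lemma 3 (Prepending a step).** *Let $p<\infty$ and $r>t$. Let $(x_k)$ be a chain in $\ell_p^n$ with $\|x_0\|\le\varphi(r,t)$. Then there is a chain $(x_k')$ in $\ell_p^{2n+2}$, one step longer, with $\|x_0'\|=r$, $\|x_1'\|=\varphi(r,t)$ and $\|x'_{k+1}\|\ge\|x_k\|$. Its first step has radius $t$ and zero margins. The other steps keep their radii and margins.*

*Proof.* Append a constant coordinate so that $\|x_0\|=\varphi:=\varphi(r,t)$. This changes no margin. With $w,y$ from (4), put

$$x_0'=(w+y)\otimes x_0/\varphi,\qquad x'_{k+1}=y\otimes x_k/\varphi.$$

Both the norm and $J$ are multiplicative under $\otimes$. So each margin of the first step is a multiple of $\langle Jw,y\rangle=0$. Each later margin is multiplied by $\langle Jy,y\rangle/\varphi^p=1$. ∎

**Lemma 4 (Prepending a schedule).** *Let $r_k$ be as in Theorem 1, and let $m\ge1$. Let $z_0,\dots,z_K$ be a strict chain in $\ell_p^n$ with radii $t_m,\dots,t_{m+K-1}$ and $\|z_0\|<r_m$, where $K=0$ is allowed. Then there is a strict chain in dimension at most $2^m(n+2)$ with radii $t_0,\dots,t_{m+K-1}$, $\|x_0\|\le D$ and $\|x_m\|\ge\|z_0\|$.*

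*Proof.* Let $p<\infty$. By continuity, the recursion started at some $D'<D$ still ends above $\|z_0\|$. Applying Lemma 3 $m$ times gives a chain with $\|x_0\|=D'$ and $\|x_m\|>\|z_0\|$. Replace $x_k$ by

$$\Big((1-\varepsilon^p)^{1/p}x_k,\ \varepsilon\Big(1+\sum_{j=k}^{m+K-1}t_j\Big)\Big).$$

The radii are unchanged. The new coordinate is positive and strictly decreasing, so it adds a positive amount to every margin. Take $\varepsilon$ small.

Let $p=\infty$. Since $r_m>0$, we have $r_k>t_k$ and $r_{k+1}=r_k+t_k$ for $k<m$. In the old coordinates, use $(r_k/r_m)z_0$ at times $k\le m$ and $z_{k-m}$ afterwards. Add coordinates $i=0,\dots,m-1$. Coordinate $i$ equals $r_k$ at times $k\le i$, and $r_i-t_i-\varepsilon(k-i-1)$ at times $k>i$. Take $u_i=-e_i$ for $i<m$, and extend the old functionals by zero. For small $\varepsilon>0$ this is the required chain. ∎

## B Proofs of Theorem 1 and Corollary 4

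**Theorem 1.** For the upper bound, assume $x_K\notin\mathcal X_\star$ and translate a minimizer nearest to $x_0$ to the origin. We show by induction that $\|x_k\|\le r_k$. For $k<K$ the ball misses the origin, so $r_k>t_k$. For $p=\infty$, the triangle inequality completes the step.

For $p<\infty$, put $y=x_{k+1}$ and $w=x_k-y$. By Lemma 1(i), $\|w+sy\|\ge\|w\|$ for all $s\ge0$. By Fact 1 we may regard $w$ and $y$ as elements of $L_p(\mu)$. Differentiating at $s=0$ gives $\int J(w)y\,d\mu\ge0$. Integrating (3) with $R=(r_k/t_k)^p$ yields

$$\|y\|^p\le Ar_k^p-Bt_k^p=t_k^pF(R)=r_{k+1}^p.$$

For the lower bound, assume $r_K>0$. Apply Lemma 4 with $m=K$ to a single point $z_0\in(0,r_K)$, and then apply Lemma 1(ii). Let $z_0\uparrow r_K$. ∎

**Corollary 4.** The ratios $s_k=r_k/t_k$ obey $s_{k+1}=\varphi(s_k,1)/\gamma$. By Theorem 1, a dimension-free bound exists exactly when some $s_k\le1$. The definitions give $\sup_{s>1}\varphi(s,1)/s=\Lambda_p$, so $s_k\to0$ if $\gamma>\Lambda_p$.

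Now let $\gamma\le\Lambda_p$. For $p<\infty$, the ratio $\varphi(s,1)/s$ tends to $0$ as $s\downarrow1$, tends to $1$ as $s\to\infty$, and exceeds $1$ somewhere. So it attains its supremum at some $s_*>1$. By monotonicity of $\varphi(\cdot,1)$, $s_0\ge s_*$ implies $s_k\ge s_*$ for all $k$. For $p=\infty$, $s_k>1$ implies $s_{k+1}=(s_k+1)/\gamma>1$. ∎

## C Proof of the Main Theorem

We scale so that $t=1$. In C.1 and C.2, the constants $A,B,\lambda,a,b$ are those of Lemma 2 at $R=R_p$. In particular, $B=(A-1)R_p$.

### C.1 Above the Critical Radius

Put $\delta_k=R_p-r_k^p$, so that $\delta_0=R_p-\tau^{-p}>0$. On $[1,R_p]$, the graph of $F$ lies below its supporting line at $R_p$ and above its chord. Hence, while $r_k>1$,

$$A\delta_k\le\delta_{k+1}\le\frac{R_p}{R_p-1}\,\delta_k.\tag{5}$$

By Theorem 1, $\sup_dN_p(d,\tau)$ is one more than the first $k$ with $\delta_k\ge R_p-1$. This is finite, and of order $\log(1/\delta_0)$ as $\delta_0\downarrow0$. ∎

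### C.2 At the Critical Radius

Here $r_k\equiv D$, so $N_p(d,\rho_p)$ is unbounded by Theorem 1. The points of a chain are $1$-separated, and by Appendix B they stay in the ball of radius $D$. Comparing volumes gives the bound $(1+2/\rho_p)^d$.

Now let $p>2$. The zero set $\mathcal Z$ of $Q$ consists of the lines $y=\alpha x$ and $y=\beta x$, where

$$\alpha=\frac a{1+a}\in(0,1),\qquad\beta=\frac b{b-1}>1.$$

**Lower bound.** In (4), put $\theta=|w_2+y_2|^p\in(0,R_p)$. Take any vector $x$ with $\|x\|^p=R_p$, and a set of coordinates on which $\sum|x(i)|^p=\theta$. Multiply these coordinates by $\beta$ and the others by $\alpha$. By (4), the resulting vector $x'$ satisfies

$$\|x'\|^p=R_p,\qquad\|x'-x\|=1,\qquad\langle J(x'-x),x'\rangle=0.$$

Index the coordinates by $0,\dots,K$, where $K=d-1\ge1$. Choose a positive vector $x_0$ with $\|x_0\|^p=R_p$ and $\sum_{i>k}x_0(i)^p=\theta\beta^{-kp}$ for $0\le k<K$. In step $k$, multiply the coordinates $i>k$ by $\beta$ and the others by $\alpha$. Every step is then of the kind just described.

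Let $m>k+1$. On the coordinates $i\le k$ we have $u_k<0$ and $x_m=\alpha^{m-k-1}x_{k+1}$. On the others we have $u_k>0$ and $x_m\ge\alpha^{m-k-1}x_{k+1}$, strictly at $i=K$. Therefore $\langle u_k,x_m\rangle>0=\langle u_k,x_{k+1}\rangle$.

Translating all points by $-\varepsilon e_K$, with $\varepsilon>0$ small, makes the margins at the origin positive and decreases $\|x_0\|$. The chain is now strict, and Lemma 1(ii) gives $N_p(d,\rho_p)\ge K+1=d$.

**Upper bound.** We show that a long chain begins with almost extremal steps, which forces its points to have almost disjoint supports. Constants $c,C$ depend only on $p$.

Take a chain with $K$ unit steps, $K$ large, and $\|x_0\|^p\le R_p$. After changing signs of coordinates, $x_0\ge0$. Put $w_k=x_k-x_{k+1}$ and $\delta_k=R_p-\|x_k\|^p$. Then

$$\sum_iQ(x_k(i),x_{k+1}(i))+\lambda\langle Jw_k,x_{k+1}\rangle=\delta_{k+1}-A\delta_k.$$

Both terms on the left are nonnegative, so $0\le\delta_k\le R_pA^{k-K}$. For $k<K/2$, both terms are therefore at most $C\eta^p$, where $\eta=A^{-K/(2p)}$.

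By Lemma 2(iii), $Q\ge c\operatorname{dist}(\cdot,\mathcal Z)^2$ on the unit circle. By homogeneity and $p>2$, $Q\ge c\operatorname{dist}(\cdot,\mathcal Z)^p$ everywhere. So for $k<K/2$, the pair $(x_k,x_{k+1})$ is within $\ell_p$-distance $C\eta$ of a pair lying coordinatewise in $\mathcal Z$. On $\mathcal Z$ we have

$$AJx-Jy=(\lambda/p)J(x-y),\qquad y^-\le\beta x^-.\tag{6}$$

The first relation expresses $q'=0$, and $x^-$ denotes the negative part.

The map $J$ is Lipschitz from bounded subsets of $\ell_p$ to the dual space. Also, $\langle Jw_k,x_m\rangle\le\langle Jw_k,x_{k+1}\rangle\le C\eta$ for $m>k$. So the first relation in (6) gives $A\langle Jx_k,x_m\rangle\le\langle Jx_{k+1},x_m\rangle+C\eta$. Iterating,

$$\langle Jx_k,x_m\rangle\le R_pA^{k-m}+C\eta\qquad(k\le m\le K/2).$$

The second relation gives $\|x_{k+1}^-\|\le\beta\|x_k^-\|+C\eta$, and so $\|x_k^-\|\le C\beta^k\eta$.

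Take $n=\lfloor cK\rfloor\le K/2$, with $c$ so small that $\beta^n\le\eta^{-1/2}$. For $k\le m<n$, the positive parts $z_k=x_k^+$ satisfy

$$\langle Jz_k,z_m\rangle\le R_pA^{k-m}+C\sqrt\eta,\qquad\|z_k\|\ge\tfrac12.$$

The second bound uses $\|x_k\|\ge\langle Jw_k,x_k\rangle\ge1$. Let $n_i(s)=\#\{k<n:z_k(i)^p>s\}$. Summing the first bound and applying Cauchy–Schwarz,

$$Cn\ge\sum_{k,m<n}\sum_i\min\{z_k(i),z_m(i)\}^p=\sum_i\int_0^{R_p}n_i(s)^2\,ds\ge\frac{(2^{-p}n)^2}{dR_p}.$$

Thus $n\le Cd$, and hence $K\le C_pd$. ∎

### C.3 Below the Critical Radius: Lower Bound

**Lemma 5.** *There is $C_p$ such that, for every $n\ge1$, the space $\ell_p^{6n+C_p}$ contains a strict chain with unit radii, $\|x_0\|\le C_p$, and at least $\exp\exp((3/2)^n)$ steps.*

This implies the lower bound in part 3. Indeed, $\tau<\rho_p$ gives $r_k\to\infty$, by Lemma 2(i) for finite $p$ and directly for $p=\infty$. Fix $m$ with $r_m>C_p$ and apply Lemmas 4 and 1(ii). The resulting dimension is $O_{p,\tau}(n)$.

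*Proof of Lemma 5.* For $p<\infty$, call a pair $(u,v)$ *aligned* if $u=Jv$. For $p=\infty$, call it aligned if $\|v\|_\infty\le1$ and $v(i)=\operatorname{sign}u(i)$ wherever $u(i)\ne0$.

A *block* is a sequence of points with functionals aligned with its steps. Its margins may be negative. When blocks are placed on disjoint coordinates, their margins add. Giving a block *weight* $\omega$ means scaling its points by $\omega^{1/p}$ and its functionals by $\omega^{1-1/p}$. This preserves alignment and multiplies margins by $\omega$. We will combine blocks that are never very negative, each of which is strongly positive on its own range of time lags.

**Step 1: Lifting planar data.** For any $g,e\in[-1,1]$, there is an aligned pair in $\mathbb R^3$ with $\sum u(i)=g$, $\sum v(i)=e$, and entries bounded in terms of $p$.

- For $p=\infty$, take $u=(1+g,-1,0)$ and $v=(1,-1,e)$.
- For $p<\infty$, take $v=(2s+e,-s,-s)$. The sum $J(2s+e)-2Js$ is asymptotic to $(2^{p-1}-2)Js$ as $s\to\pm\infty$, uniformly in $e$. Since $p\ne2$, it equals $g$ for some bounded $s$.

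Using the three cyclic shifts of this pair in turn moves the point by $e\mathbf 1$, where $\mathbf 1=(1,1,1)$.

Now let $w_s,g_s\in\mathbb R^2$, $0\le s\le T$, satisfy $\|w_{s+1}-w_s\|_\infty\le1$ and $\|g_s\|_\infty\le1$. Applying the construction to both coordinates gives a block in $\mathbb R^6$ with $3T$ bounded steps and $x_{3s}=w_s\otimes\mathbf 1$. Put $s=\lfloor k/3\rfloor$ and $s'=\lfloor l/3\rfloor$. Up to an error bounded in terms of $p$, the margins of step $k$ at $x_l$ and at $0$ are

$$\langle g_s,w_{s'}-w_s\rangle\qquad\text{and}\qquad-\langle g_s,w_s\rangle.$$

**Step 2: Long lags.** Let $m\ge9$ be an integer to be chosen. Put $L_j=m^{(3/2)^j}$, $c_j=L_j^{-1/2}$ and $T=\lfloor e^{1/c_{n+1}}\rfloor-1$. For $1\le j\le n$, identify $\mathbb R^2$ with $\mathbb C$ and take

$$w_s=L_j(e^{\mathrm is/L_j}-1),\qquad g_s=\tfrac12(-1+\mathrm ic_j)e^{\mathrm is/L_j}.$$

With $\vartheta=(s'-s)/L_j$,

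$$\langle g_s,w_{s'}-w_s\rangle=\tfrac12L_j(1-\cos\vartheta+c_j\sin\vartheta)\ge-\tfrac14L_jc_j^2=-\tfrac14.$$

This includes $s'=0$, where $w_0=0$. If $L_{j-1}\le s'-s\le L_j$, then $\sin\vartheta\ge\vartheta/2$, and the expression is at least $c_jL_{j-1}/4=L_{j-1}^{1/4}/4$.

For $j=n+1$, put $c=c_{n+1}$ and take

$$w_s=\tfrac{1+s}2\big(1,\,c\log(1+s)\big)-(0,m),\qquad g_s=\big(-c\log(1+s),\,1\big).$$

The bounds required in Step 1 hold for $s\le T$. Here $-\langle g_s,w_s\rangle=m$, and for $s'\ge s$,

$$\langle g_s,w_{s'}-w_s\rangle=\tfrac c2(1+s')\log\tfrac{1+s'}{1+s}\ge\tfrac c2(s'-s).$$

This is at least $L_n^{1/4}/2$ when $s'-s\ge L_n$.

Lift all $n+1$ sequences. Give weight $\delta2^{-j}$ to block $j\le n$ and weight $\delta$ to the last block. Choose $\delta=\delta(p)$ so small that the weighted lifting errors and the weighted terms $-1/4$ together cost at most $1/4$. For $p<\infty$, also require the combined steps to satisfy $\sigma_k:=\|v_k\|^p\le1/8$. Then choose $m=m(p)$ so that $\delta2^{-j}L_{j-1}^{1/4}\ge16$ for all $j\ge1$.

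The combined margins are always at least $-1/4$. They are at least $4-1/4$ at the origin, and at $x_l$ whenever $l-k\ge3m$.

**Step 3: Short lags.** Use $M=3m$ new coordinates, with the convention $e_{i+M}=-e_i$. Start at $0$ and take $u_k=v_k=e_k+e_{k+1}$. The function $\chi(j)=\langle u_k,v_{k+j}\rangle$ is even and $2M$-periodic. Its only nonzero values in a period are

$$\chi(0)=2,\qquad\chi(\pm1)=1,\qquad\chi(M\pm1)=-1,\qquad\chi(M)=-2.$$

The margin at $x_l$ is $\sum_{j=1}^{l-k-1}\chi(j)$. It equals $1$ for $2\le l-k<3m$ and is never below $-3$. The margin at the origin is $-\sum_{j=0}^k\chi(j)\ge-3$. With this block included, every total margin is at least $3/4$.

**Step 4: Equal radii.** For $p=\infty$, all steps already have norm $1$. For $p<\infty$, add one coordinate that starts at $0$ and moves by $(1/8-\sigma_k)^{1/p}$ in the direction of the origin (in either direction when it is at $0$). It stays in $[-8^{-1/p},8^{-1/p}]$, so its margins are at least $-1/4$. Every step now has $\|v_k\|^p=17/8$, and we rescale to unit radii.

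The result is a strict chain with $3T\ge\exp\exp((3/2)^n)$ steps, in dimension at most $6n+3m+7$. Only the last lifted block starts away from the origin, and its starting point does not depend on $n$. ∎

### C.4 Below the Critical Radius: Upper Bound

The upper bound in part 3 follows from Lemma 1(i) and the next lemma.

**Lemma 6.** *In any $d$-dimensional normed space, a chain with $\|x_0\|\le D$ has length $L=\sum_kt_k\le D\exp\exp\exp(Cd)$, where $C$ is absolute.*

*Proof.* Use the Euclidean structure of Fact 2 and normalize $|u_k|=1$. Parametrize the polygon by its $\|\cdot\|$-length as $x(s)$, $0\le s\le L$. Set $u(s)=u_k$ on the $k$th half-open segment, and $\Gamma_s=x([s,L])\cup\{0\}$. Then

$$|\dot x|\le1,\qquad\langle u(s),\dot x(s)\rangle\ge d^{-1/2},\qquad\langle u(s),y-x(s)\rangle\ge0\quad(y\in\Gamma_s).\tag{7}$$

For a nondegenerate interval $I=[a,b]$ and a compact set $U$, define

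$$P_U(I)=\max_{u\in U,\ s\in I}\ \min_{y\in\Gamma_b}\langle u,y-x(s)\rangle.$$

This quantity is monotone in $U$ and $I$, and continuous in $b$. Let $U_I=\operatorname{conv}(\{0\}\cup u([a,b)))$ and $P(I)=P_{U_I}(I)$. Define

$$\varepsilon_0=\frac1{2\sqrt d},\qquad V_k=\prod_{j<k}\frac{\varepsilon_j^2}{32k},\qquad\varepsilon_k=\frac{\varepsilon_{k-1}V_k}{48}.$$

Induction gives $\log(1/\varepsilon_k)\le(24+\log d)4^k$.

**Claim.** *If $U_I$ lies within distance $\varepsilon_k$ of a $k$-dimensional subspace $E$, then $P(I)\ge\varepsilon_k|I|$.*

We use induction on $k$. For $k=0$ the hypothesis never holds. Let $k\ge1$, put $U=U_I$ and $\varepsilon=\varepsilon_{k-1}/2$, and let $\Pi$ be the orthogonal projection onto $E$.

Cut $I$ from left to right, ending each piece $H$ at the first positive length for which $P_U(H)=\varepsilon|H|$. By (7), each completed piece contains a vertex of the polygon in its interior, so the process ends. A leftover piece has $P_U(H)\ge\varepsilon|H|$. If it covers half of $I$, the claim follows. So assume that the completed pieces cover at least half of $I$.

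Fix a completed piece $H$. Let $\mu=\varepsilon|H|=P_U(H)$ be attained at $(u^*,s^*)$, and put

$$\psi(u)=\min_{y\in\Gamma_{\max H}}\langle u,y-x(s^*)\rangle.$$

For each $j<k$, choose an interval $H_j\subseteq H$ of length $2\mu/\varepsilon_j\le|H|$ containing $s^*$. Then $P(H_j)\le\mu<\varepsilon_j|H_j|$. By the induction hypothesis, we can successively choose $g_j\in u(H_j)\cap U$ at distance more than $\varepsilon_j$ from $\operatorname{span}(\Pi g_0,\dots,\Pi g_{j-1})$. The projection $\Pi g_j$ is at distance at least $\varepsilon_j/2$ from this span. By (7), $\psi(g_j)\ge-2\mu/\varepsilon_j$.

The function $\psi$ is concave and positively homogeneous. Hence $\psi\ge\mu/4$ on

$$S_H=\Big\{\tfrac12u^*+\sum_{j<k}\nu_jg_j:\ 0\le\nu_j\le\frac{\varepsilon_j}{8k}\Big\}\subseteq U.$$

The set $\Pi S_H$ has volume at least $2^kV_k$. It lies in the unit ball of $E$, whose volume is at most $2^k$. By averaging, some point of $E$ belongs to $\Pi S_H$ for pieces $H^1,\dots,H^r$, listed in order, of total length at least $V_k|I|/2$.

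Let $u^i\in S_{H^i}$ project to this point, and let $s^i$ be the time $s^*$ of $H^i$. Then $|u^i-u^r|\le2\varepsilon_k$. So for $i<r$,

$$\langle u^r,x(s^{i+1})-x(s^i)\rangle\ge\varepsilon|H^i|/4-2\varepsilon_k(s^{i+1}-s^i).$$

Also $\langle u^r,y-x(s^r)\rangle\ge\varepsilon|H^r|/4$ for $y\in\Gamma_b$. Summing gives $P(I)\ge(\varepsilon V_k/8-2\varepsilon_k)|I|=\varepsilon_k|I|$. This proves the claim.

Now apply the claim with $k=d$ to each interval $[2^iD,2^{i+1}D]\subseteq[0,L]$, $i\ge0$. We obtain vectors $g_i$ with $|g_i|\le1$ and points $y_i$ of the polygon with $|y_i|\le3\cdot2^iD$, such that

$$\langle g_i,y_i\rangle\le-\varepsilon_d2^iD,\qquad\langle g_j,y_i\rangle\ge\langle g_j,y_j\rangle\ge-3\cdot2^jD\quad(j<i).$$

If $2^{i-j}\ge6/\varepsilon_d$, these inequalities force $|g_i-g_j|\ge\varepsilon_d/6$. By comparing volumes, the number of such intervals is at most

$$\lceil\log_2(6/\varepsilon_d)\rceil(1+12/\varepsilon_d)^d\le\exp\exp(O(d)).$$

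Since this number is at least $\log_2(L/D)-1$, the lemma follows. ∎

## D Proof of Theorem 3

If $\tau\ge\rho_p$, then $r_k\le D$ for all $k$. Part 1 follows from (1) and Theorem 1.

For part 2, scale so that $t=1$. For a constant $\nu\in(0,1]$ chosen below, put $D_k=(1+\nu)^kD$ and $T_k=\lfloor\tau D_k\rfloor$. Then $T_k/D_k\in[\tau/2,\tau]$. For every $M$, we construct a chain $z_0,\dots,z_M$ with radii $T_k$ and $\|z_0\|\le D$, in which the margins of step $k$ are at least $\delta T_k\|u_k\|_\star$. The constant $\delta\in(0,1]$ will not depend on $M$.

**The case $p=\infty$.** Take $\nu=\tau/2$, $\delta=1-\tau$ and $u_i=-e_i$ for $i<M$. Let coordinate $i$ equal $D_k$ at times $k\le i$, then $D_i-T_i$ at time $i+1$, and $D_i-(1+\delta)T_i$ afterwards.

**The case $p<\infty$.** We have $\varphi(1,s)>1$ on $[\tau/2,\tau]$. By compactness, there are $\varepsilon,\nu>0$ such that

$$\varphi\big((1-(4\varepsilon)^p)^{1/p},\,(1-2\varepsilon^p)^{1/p}s\big)\ge1+\nu\qquad(\tau/2\le s\le\tau).$$

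For $k=M,\dots,0$, we build a chain that starts within $D_k$ of the origin and has radii $(1-\varepsilon^p)^{1/p}T_k,T_{k+1},\dots,T_M$. For $k=M$, take a single step to the origin on a line. To pass from $k+1$ to $k$, apply Lemma 3 with

$$r=(1-(4\varepsilon)^p)^{1/p}D_k,\qquad t=(1-2\varepsilon^p)^{1/p}T_k.$$

Then append a coordinate with values $\varepsilon(T_k+T_{k+1}),\varepsilon T_{k+1},0,0,\dots$. Its first value is at most $3\varepsilon D_k$. The radii are now as required, the new step has margins at least $\varepsilon^pT_k^p$, and the other margins are unchanged.

Finally, append a coordinate with values $\varepsilon T_0,0,0,\dots$ and discard the last step. Since $3^p+1\le4^p$, the starting point still has norm at most $D$. This gives the chain, with $\delta=\varepsilon^p$.

**The objective.** Normalize $\|u_k\|_\star=1$. Put $\vartheta=\delta/2$ and $\sigma_k=\vartheta^k(1-\vartheta)/T_k$, and define

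$$h_k(x)=\vartheta^{k+1}-\sigma_k\langle u_k,x-z_{k+1}\rangle,\qquad f=\max\{0,h_0,\dots,h_{M-1}\}.$$

The margin bound gives $h_k\le0$ at the origin and at $z_j$ for $j>k+1$. For $j\le k$, the slopes are decreasing, so

$$h_k(z_j)\le\vartheta^{k+1}+\sum_{i=j}^k\sigma_iT_i=\vartheta^j.$$

Hence $f(0)=0$ and $f(z_j)=\vartheta^j$, and by convexity $f=h_k$ on $[z_k,z_{k+1}]$. A unit step along this segment minimizes $h_k$, and therefore $f$, over the unit ball around its starting point. Since the $T_k$ are integers, traversing the polygon in unit steps is a run of BPM. Some $M=O_{p,\tau}(\log(K+1))$ has $T_{M-1}\ge K$, and then $\Delta_K\ge\vartheta^M\Delta_0$. ∎

## E A Special Case: $p=4$

By Lemma 2, $R_4$ is the least value of $\mathbb EY^4$ among centered two-point variables with $\mathbb EY^4=\mathbb E(1+Y)^4$. With $s=\mathbb EY^2$, this constraint reads $\mathbb EY^3=-(1+6s)/4$. Centered two-point laws realize every positive variance and every third moment, and they satisfy $\mathbb EY^4=s^2+(\mathbb EY^3)^2/s$. Therefore

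$$R_4=\min_{s>0}\Big\{s^2+\frac{(1+6s)^2}{16s}\Big\}=1.52597\ldots,\qquad\rho_4=0.8997\ldots$$

The minimizer solves $32s^3+36s^2=1$, which gives $a\approx0.0496$ and $b\approx3.1503$. The equation $q'(a)=q'(-b)$ then yields

$$A=\frac{a^3+b^3}{(1+a)^3+(b-1)^3}>2.8.$$

For $\tau=0.9$ we have $\delta_0>0.0018$, so $A^6\delta_0>R_4-1$. By (5), seven steps suffice. Since $0.899<\rho_4$, the radius $0.899D$ falls under part 3 of Theorem 2.
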